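\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}

\title{Unique Recovery of Transport Maps and Vector Fields\\without an Embedding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Botvinick-Greenhouse and Yang proved that, on a compact $d$-dimensional manifold, an open and dense set of $m$-tuples of positive $C^1$ densities determines every diffeomorphism through its pushforwards, and every vector field through its weighted divergences, when $m>2d+1$. Their proof uses Whitney's embedding theorem to make the quotients of the densities separate all pairs of points. We give a short, self-contained proof in which the quotients only have to form an immersion that separates \emph{one} point of each component from the other points. A symmetry of the densities must fix that point, and connectedness then forces it to be the identity. The proof consists of two lemmas and a normalization, and it uses only calculus on manifolds. It also lowers the number of densities from $2d+2$ to $2d+1$, a value at which the quotients need not be close to any embedding.
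\end{abstract}

\section{Introduction}\label{sec:intro}

In many inverse problems one sees how a population is redistributed, but not where its individual members go. A single observed distribution does not determine the underlying map, since that map can be composed with any transformation preserving the distribution. Observing several distributions is a natural remedy. It has been used to obtain identifiability for latent-variable models \cite{XB} and for unpaired domain translation \cite{SF}.

To fix the setting, let $M$ and $N$ be compact Riemannian manifolds of dimension $d$, and let $\rho_1,\dots,\rho_m$ be known positive probability densities on $M$. We consider two questions raised by Botvinick-Greenhouse and Yang \cite{BY}.
\begin{enumerate}
\item[(Q1)] \emph{Can two different diffeomorphisms $f:M\to N$ produce the same list $f_\#\rho_1,\dots,f_\#\rho_m$?}
\item[(Q2)] \emph{Can two different vector fields $v$ produce the same list $\dv(\rho_1v),\dots,\dv(\rho_mv)$?}
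\end{enumerate}
Their main theorem \cite[Theorem~3.1]{BY} says that neither can happen if $m>2d+1$ and the densities belong to a certain open and dense set. The proof starts from the quotient map
\begin{equation}\label{eq:Q}
Q_\rho:=\Big(\frac{\rho_1}{\rho_m},\dots,\frac{\rho_{m-1}}{\rho_m}\Big):M\to\R^{m-1},
\end{equation}
in which the Jacobian factors of a pushforward cancel. It then shows that $Q_\rho$ is generically an embedding. The argument rests on Whitney's theorem that embeddings are open and dense, together with the open mapping theorem and seven lemmas \cite[Lemmas~5.1--5.6 and~5.8]{BY}. We know of no other proof.

We keep the quotient map and dispense with the embedding. Suppose that $M$ is connected, that $Q_\rho$ is an immersion, and that some value $Q_\rho(p)$ is attained only at $p$. A diffeomorphism preserving the densities preserves $Q_\rho$, so it fixes $p$. Its fixed set is closed, and it is also open because $Q_\rho$ is locally injective. The diffeomorphism is therefore the identity, whatever self-intersections $Q_\rho$ has elsewhere.

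This removes both parts of Whitney's theorem that concern pairs of points: the general position argument on $M\times M$, and the stability of injectivity, which needs uniform control near the diagonal. What remains is short enough to prove in full. Density comes from subtracting a small vector times a scalar function, and openness comes from the triangle inequality. To return from quotients to probability densities, we add a constant. The resulting statement, Theorem~\ref{thm:main}, contains \cite[Theorem~3.1]{BY} and also covers $m=2d+1$.

Several ingredients are due to others. The use of \eqref{eq:Q} for (Q1) and (Q2) comes from \cite{BY}; the same cancellation appears in \cite[Appendix~D]{XB}. That an immersion with a value attained only once has no symmetries was observed by Cervera, Mascar\'o and Michor \cite[Lemmas~1.3 and~1.4]{CMM}. The perturbation that produces an immersion is a form of Whitney's classical projection argument, which Alberti and Capdeboscq \cite{AC}, following Greene and Wu \cite{GW}, applied to inverse problems. We reprove each of these facts. Our contribution is to see that they suffice for the recovery theorem, and to obtain from them a shorter proof with fewer densities.

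Section~\ref{sec:prelim} fixes notation and lists the calculus facts we use. Section~\ref{sec:results} states the results, and Section~\ref{sec:app} records their consequences for learning problems. The proofs are in Section~\ref{sec:proofs}, with that of the main theorem in Section~\ref{subsec:main}. Section~\ref{sec:example} gives an example that embeddings cannot reach, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ and $N$ are smooth compact Riemannian manifolds of dimension $d\ge1$.\footnote{If $d=0$, the proof works unchanged for $m\ge2$, which is the range $m>2d+1$ of \cite{BY}.} They need not be connected or orientable, and they may have boundary.

\subsection{Function Spaces}

We equip $C^1(M,\R^n)$ with the norm $\|Y\|_{C^1}=\sup_x|Y(x)|+\sup_x\|dY_x\|$. As in \cite{BY}, $D_+^1(M,\R^m)$ is the set of $\rho\in C^1(M,\R^m)$ whose components are strictly positive and have integral one, with the subspace topology. A subset of either space is \emph{generic} if it is open and dense. The $C^\ell$ diffeomorphisms and the $C^1$ vector fields are denoted by $\Diff^\ell(M,N)$ and $\mathfrak X^1(M)$.

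\subsection{Pushforward Measures}

We identify a measure with its continuous density, which is unique when it exists. For $f\in\Diff^1(M,N)$ and a continuous density $\sigma$ on $M$, the pushforward $f_\#\sigma$ is given by $(f_\#\sigma)(f(x))\,|\det df_x|=\sigma(x)$. Hence any two positive continuous densities satisfy
\begin{equation}\label{eq:cancel}
\frac{f_\#\sigma}{f_\#\sigma'}\circ f=\frac{\sigma}{\sigma'}.
\end{equation}

\subsection{Immersions and Simple Points}

A map $Y\in C^1(M,\R^n)$ is an \emph{immersion} if $dY_x$ is injective for every $x\in M$.

\begin{definition}[Anchored Map]
A point $p\in M$ is \emph{simple} for $Y$ if $Y(x)\ne Y(p)$ for all $x\in M\setminus\{p\}$. We call $Y$ \emph{anchored} if it is an immersion and every connected component of $M$ contains a simple point.
\end{definition}

Every embedding is anchored. Apart from the change of variables formula and the product rule, we use three elementary facts.
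\begin{enumerate}
\item[(F1)] An immersion is locally injective. This is the mean value inequality in a convex chart.
\item[(F2)] Smooth maps are dense in $C^1(M,\R^n)$. This follows by mollifying in charts \cite[Chapter~2]{H}.
\item[(F3)] If $k<n$, a smooth map from a $k$-dimensional manifold to $\R^n$ omits arbitrarily small vectors.
\end{enumerate}
For (F3), cover the manifold by countably many closed coordinate cubes, on each of which the map is Lipschitz. Cutting a cube into $L^k$ equal pieces covers its image by balls of total volume $O(L^{k-n})$. So the whole image has measure zero.

\section{Main Results}\label{sec:results}

For $\rho=(\rho_1,\dots,\rho_m)\in D_+^1(M,\R^m)$, questions (Q1) and (Q2) concern the following properties, labeled as in \cite{BY}.
\begin{enumerate}
\item[(K1)] If $f,g\in\Diff^1(M,N)$ and $f_\#\rho_j=g_\#\rho_j$ for all $j$, then $f=g$.
\item[(K2)] If $v,w\in\mathfrak X^1(M)$ and $\dv(\rho_jv)=\dv(\rho_jw)$ for all $j$, then $v=w$.
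\end{enumerate}

\paragraph{Time-Independent Recovery.} The case $m>2d+1$ of the next statement is \cite[Theorem~3.1]{BY}.

\begin{theorem}\label{thm:main}
If $m\ge2d+1$, then \textup{(K1)} and \textup{(K2)} hold for all $\rho$ in an open and dense subset $\bD$ of $D_+^1(M,\R^m)$.
\end{theorem}

The set $\bD$ is explicit. After one point has been chosen in each component of $M$, it consists of those $\rho$ for which $Q_\rho$ is an immersion and the chosen points are simple. In particular, it contains the generic set constructed in \cite{BY}.

\paragraph{Time-Dependent Recovery.} The same criterion applies when the densities are snapshots of one evolution.

\begin{theorem}\label{thm:time}
Let $m\ge2$, $\rho_1\in D_+^1(M,\R)$ and $h\in\Diff^2(M,M)$. Put $\rho_j=(h^{j-1})_\#\rho_1$ and $\psi=\rho_1/\rho_2$. If the delay map $\Psi=(\psi,\psi\circ h,\dots,\psi\circ h^{m-2})$ is anchored, then $(\rho_1,\dots,\rho_m)$ satisfies \textup{(K1)} and \textup{(K2)}.
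\end{theorem}

This contains \cite[Theorem~3.3]{BY}, whose hypotheses make $\Psi$ an embedding.

\section{Application to Learning from Distributions}\label{sec:app}

The applications in \cite{BY} that use the generic set only through (K1) and (K2) now need one density fewer. For instance, the sums
\[
\sum_{j=1}^m\mathcal D(f_\#\rho_j,g_\#\rho_j),\qquad \sum_{j=1}^m\mathbf d\big(\dv(\rho_jv),\dv(\rho_jw)\big),
\]
where $\mathcal D$ is a metric on probability measures on $N$ and $\mathbf d$ is a metric on $C(M,\R)$, are always pseudometrics. By Theorem~\ref{thm:main} they are metrics on $\Diff^1(M,N)$ and $\mathfrak X^1(M)$ when $m\ge2d+1$ and $\rho\in\bD$. There is a similar gain for Koopman operators, for which \cite[Proposition~4.3]{BY} uses $2d+1$ observables.

\begin{corollary}\label{cor:koopman}
Let $n\ge2d$. For all $Y$ in a generic subset of $C^1(M,\R^n)$, the maps $f\mapsto Y\circ f$ on $\Diff^1(M,M)$ and $v\mapsto dY(v)$ on $\mathfrak X^1(M)$ are injective.
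\end{corollary}

\section{Proof of Results}\label{sec:proofs}

\subsection{Proof of the Main Theorem}\label{subsec:main}

The first lemma shows that anchored quotients give uniqueness, and the second supplies a generic set of anchored maps.

\begin{lemma}\label{lem:unique}
Let $\rho\in D_+^1(M,\R^m)$. If $Q=Q_\rho$ is anchored, then \textup{(K1)} and \textup{(K2)} hold.
\end{lemma}

\begin{proof}
(K1). The diffeomorphism $\tau=g^{-1}\circ f$ preserves every $\rho_j$, so $Q\circ\tau=Q$ by \eqref{eq:cancel}. Hence the closed set $F=\{x:\tau(x)=x\}$ contains every simple point. It is also open. Indeed, if $x\in F$, then $Q$ is injective on an open neighborhood $U$ of $x$ by (F1), and $Q\circ\tau=Q$ gives $U\cap\tau^{-1}(U)\subset F$. As $F$ meets every component, $F=M$ and $f=g$.

(K2). Put $z=v-w$, so that $\dv(\rho_jz)=0$ for all $j$. For $j<m$,
\[
0=\dv(Q_j\,\rho_mz)=Q_j\dv(\rho_mz)+\rho_m\,dQ_j(z)=\rho_m\,dQ_j(z).
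\]
Thus $dQ(z)=0$, and $z=0$ because $Q$ is an immersion.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $n\ge2d$ and $p\in M$. The set $\bA_p$ of immersions for which $p$ is simple is open and dense in $C^1(M,\R^n)$.
\end{lemma}

\begin{proof}
\emph{Density.} By (F2), it is enough to approximate a smooth map $Y$. We do so by finitely many replacements of $Y$ with $Y-a\phi$, where $\phi:M\to\R$ is smooth and $a\in\R^n$ is small.

For any such $\phi$, the set $Z=\{\xi\in TM:d\phi(\xi)=1\}$ is a bundle of affine hyperplanes over the open set $\{d\phi\neq0\}$, so it has dimension $2d-1<n$. By (F3), there are arbitrarily small $a\notin dY(Z)$. For such $a$,
\begin{equation}\label{eq:kernel}
\ker d(Y-a\phi)_x=\ker dY_x\cap\ker d\phi_x\qquad\text{for all }x\in M,
\end{equation}
since $dY(\xi)=a\,d\phi(\xi)$ with $d\phi(\xi)\ne0$ would give $a=dY(\xi/d\phi(\xi))\in dY(Z)$. Take smooth functions $\phi_1,\dots,\phi_k$ whose differentials span every cotangent space, for example cut-off coordinate functions of finitely many charts. Make the replacement with each $\phi_i$ in turn. By \eqref{eq:kernel}, the result is a smooth immersion, which we again call $Y$.

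Now take a smooth $\phi$ that vanishes exactly at $p$. Since $d<n$, (F3) gives arbitrarily small $a$ that are not values of the map
\[
x\mapsto\frac{Y(x)-Y(p)}{\phi(x)},\qquad x\in M\setminus\{p\}.
\]
This says that $p$ is simple for $Y-a\phi$. For small $a$, that map is still an immersion, because $|dY|$ has a positive minimum on the compact set of unit tangent vectors. So $Y-a\phi\in\bA_p$.

\emph{Openness.} Let $Y\in\bA_p$, and put $\delta(x)=\min\{1,\operatorname{dist}(x,p)\}$, with $\delta=1$ off the component of $p$. There is $c>0$ such that
\[
|dY(\xi)|\ge c|\xi|\quad(\xi\in TM),\qquad |Y(x)-Y(p)|\ge c\,\delta(x)\quad(x\in M).
\]
The first bound holds by compactness, as above. The second holds on an open neighborhood of $p$ by first-order Taylor expansion, since $dY_p$ is injective. It holds on the compact complement because $p$ is simple. On the other hand, every $E\in C^1(M,\R^n)$ satisfies
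\[
|dE(\xi)|\le\|E\|_{C^1}|\xi|,\qquad |E(x)-E(p)|\le2\|E\|_{C^1}\,\delta(x).
\]
By the triangle inequality, $Y+E\in\bA_p$ whenever $\|E\|_{C^1}<c/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=m-1\ge 2d$. Choose one point $p$ in each of the finitely many components of $M$, and let $\bA$ be the intersection of the corresponding sets $\bA_p$. Then $\bA$ is open and dense, consists of anchored maps, and is invariant under adding constant vectors. Put
\[
\bD:=\{\rho\in D_+^1(M,\R^m):Q_\rho\in\bA\}.
\]
By Lemma~\ref{lem:unique}, (K1) and (K2) hold on $\bD$. The set is open because $\rho\mapsto Q_\rho$ is continuous. To see that it is dense, fix $\rho\in D_+^1(M,\R^m)$, and for $Y\in\bA$ define
\[
\tilde\rho_m=\rho_m,\qquad\tilde\rho_j=(Y_j+c_j)\rho_m,\qquad c_j=1-\int_MY_j\,\rho_m\,\mathrm dx\qquad(j<m).
\]
Each $\tilde\rho_j$ has integral one. As $Y\to Q_\rho$ within $\bA$, we have $c_j\to0$ and hence $\tilde\rho\to\rho$ in $C^1$. In particular, $\tilde\rho$ is eventually positive. It then lies in $\bD$, since $Q_{\tilde\rho}=Y+(c_1,\dots,c_n)\in\bA$.
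\end{proof}

\subsection{Proofs of the Remaining Statements}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The densities $\rho_j$ are $C^1$ because $h$ is a $C^2$ diffeomorphism. As in \cite{BY}, consecutive quotients are delays of $\psi$: applying \eqref{eq:cancel} to $h^{i-1}$, $\rho_1$ and $\rho_2$ gives $\rho_i/\rho_{i+1}=\psi\circ h^{1-i}$. Multiplying over $j\le i\le m-1$, for each $j<m$, we obtain
\[
Q_\rho\circ h^{m-2}=S\circ\Psi,\qquad S(t):=(t_1\cdots t_{m-1},\ \dots,\ t_1t_2,\ t_1).
\]
Here $S$ is a diffeomorphism of $(0,\infty)^{m-1}$. Composition with diffeomorphisms on either side preserves the property of being anchored. So $Q_\rho$ is anchored, and Lemma~\ref{lem:unique} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:koopman}]
Take $Y$ in the generic set $\bA\subset C^1(M,\R^n)$ defined above. If $Y\circ f=Y\circ g$, then $\tau=f\circ g^{-1}$ satisfies $Y\circ\tau=Y$. The argument for (K1) in Lemma~\ref{lem:unique} shows that $\tau$ is the identity. The second map is injective because $Y$ is an immersion.
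\end{proof}

\section{An Example on the Circle}\label{sec:example}

The case $m=2d+1$ of Theorem~\ref{thm:main} cannot in general be proved by making $Q_\rho$ an embedding. On $M=\R/2\pi\mathbb Z$, take
\[
\rho=\frac1{4\pi}\,(2+\sin x,\ 2+\sin2x,\ 2),\qquad\text{so that}\qquad Q_\rho=(1,1)+\tfrac12(\sin x,\ \sin2x).
\]
This figure-eight curve is an immersion, since $\cos x$ and $\cos2x$ have no common zero, and the point $\pi/2$ is simple. By Lemmas~\ref{lem:unique} and~\ref{lem:generic}, all triples near $\rho$ satisfy (K1) and (K2). However, the map $(s,t)\mapsto Q_\rho(s)-Q_\rho(t)$ vanishes at $(0,\pi)$ and has an invertible differential there. Such a zero persists under $C^1$-small perturbations, so no triple near $\rho$ has an injective quotient map.

The simple point cannot be omitted from Lemma~\ref{lem:unique}. If $\sin x$ is replaced by $\cos2x$, then $Q_\rho$ is still an immersion, but the rotation by $\pi$ preserves all three densities.

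\section{Conclusion}\label{sec:conclusion}

To determine a diffeomorphism or a vector field, a family of densities does not have to determine every point of the manifold. An immersive quotient map determines vector fields, and one simple point per component then determines diffeomorphisms. Both conditions can be arranged directly and are stable, which proves the recovery theorem of \cite{BY} for all $m\ge2d+1$ with no embedding theorem. We do not claim that this number of densities is the smallest possible.

\end{document}
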